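\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\deff}{d_{\rm eff}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A single diverse sample regularizes Mat\'ern kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel interpolant on a sample from a Determinantal Point Process (DPP) is known to equal the ridge regressor in expectation. We ask whether one sample is enough: does this interpolant, computed with no ridge and no weights, nearly minimize the ridge objective? General bounds lose a factor of the order of the sample size. We identify the exact worst-case factor of every kernel, and prove that it is a constant for every Mat\'ern kernel of non-integer order. This constant does not depend on the data, the labels, the bandwidth or the regularization parameter. We also determine its exponential growth with the dimension, which is $2^{d+O(\log d)}$ for the order $3/2$. The proof rests on a geometric result: every finite subset of $\R^d$ has Lagrange functions of nearly minimal Sobolev norm whose supports have bounded overlap. It follows that interpolation at DPP nodes converges at the optimal $L^2$ rate, and that it amplifies noise by a bounded factor for every non-atomic input distribution. We also obtain guarantees for Nystr\"om regression without a ridge and for greedy swapping. For the Gaussian kernel, the factor of the sample size is shown to be unavoidable.
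\end{abstract}

\section{Introduction}

Large kernel problems are usually solved on a small set of landmarks. Throughout, $k$ is a bounded, continuous, strictly positive definite kernel on $\R^d$, with reproducing kernel Hilbert space $\cH$. Let $K$ be the Gram matrix of distinct points $x_1,\dots,x_n$. For $\cC\subseteq[n]$, write $K_\cC$ for the columns and $K_{\cC\cC}$ for the principal submatrix indexed by $\cC$, and put $G=K_{\cC\cC}^{-1}$. The landmarks define a Nystr\"om approximation and, given labels $\bm y$, an interpolant:
\[
L(K,\cC)=K_\cC GK_\cC^\top,\qquad f_\cC=\sum_{i\in\cC}(G\bm y_\cC)_i\,k(x_i,\cdot).
\]
Neither formula contains a ridge. Fanuel, Schreurs and Suykens \cite{FSS} showed that a ridge appears when $\cC$ is drawn from a DPP: the matrix $G$, extended by zeros, has expectation $(K+\alpha\I)^{-1}$ (see also \cite{MDK,DLM}). Hence the expectation of $f_\cC$ is the solution of Kernel Ridge Regression (KRR) \cite{SFS}. They read this identity as an implicit regularization. However, their experiments use one set of landmarks at a time, and an expectation says little about one sample. Their concentration bound grows with $\sqrt n/\lambda_{\min}(K)$.

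This paper asks whether a \emph{single} diverse sample does the work of the ridge. The answer depends on the kernel. It is negative for the Gaussian kernel used in \cite{FSS}. It is positive, for every dataset, for the Mat\'ern kernels of non-integer order.

\subsection{DPP sampling}

To treat datasets and populations together, let $\rho$ be a finite measure on pairs $(x,y)\in\R^d\times\R$ with $\int y^2\,d\rho<\infty$, and let $\mu$ be its input marginal. We assume that $x=x'$ implies $y=y'$ for $\rho\otimes\rho$-almost every pair. This covers the counting measure of a dataset with distinct inputs, noiseless labels with any $\mu$, and noisy labels with any non-atomic $\mu$.

Let $T$ be the integral operator of $k$ on $L^2(\rho)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. For $\alpha>0$, the process $DPP(T/\alpha)$ is defined by
\begin{equation}\label{eq:dpp}
\E[\Phi(\cC)]=\frac1{\det(\I+T/\alpha)}\sum_{m\ge0}\frac{1}{m!\,\alpha^m}\int\Phi(\cC)\det(K_{\cC\cC})\,d\rho^{\otimes m}(\cC).
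\end{equation}
The selection does not use the labels, and the expected sample size is $\deff=\Tr(T(T+\alpha\I)^{-1})$. Conditioning on $|\cC|=m$ gives the $m$-DPP. For a dataset we have $T=K$, and \eqref{eq:dpp} is the process of \cite{FSS}.

\subsection{Regression}

The loss and the KRR objective are
\[
\cL(f)=\int(y-f(x))^2\,d\rho,\qquad \cJ_\alpha(f)=\cL(f)+\alpha\|f\|_\cH^2 .
\]
We write $f_\alpha$ for the minimizer of $\cJ_\alpha$ and $\cJ_\alpha^\star=\alpha\langle y,(T+\alpha\I)^{-1}y\rangle$ for its minimum. Our question is whether $\cJ_\alpha(f_\cC)$ is comparable to $\cJ^\star_\alpha$. The identity of \cite{FSS} controls the norm term. The difficulty is the loss, which is quadratic in $G$.

\paragraph{The factor of the sample size}
For linear regression with $m$ features in general position, Derezi\'nski and Warmuth \cite{DW} proved that interpolation on a volume sample of size $m$ multiplies the optimal loss by exactly $m+1$ in expectation. The same factor arises when the $L^2$ error at DPP nodes \cite{BBC1,BBC2} is bounded through the power function. Weighted subsampling avoids it \cite{CNW,DKU}, but uses other samples and other estimators.

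\paragraph{Noisy labels}
In fixed dimension, Sobolev interpolation of noisy labels at independent nodes is inconsistent \cite{RZ,Buchholz,KSNM}. The natural goal is then a risk bounded by a multiple of the noise variance, which is called tempered overfitting \cite{Mallinar}.

\subsection{Mat\'ern kernels}

Let $\kappa_t(x,x')=e^{-t\|x-x'\|^2}$. Up to a constant factor, the Mat\'ern kernel of order $\nu>0$ and bandwidth $\tau^{-1/2}$ is
\begin{equation}\label{eq:matern}
k_\tau=\int_0^\infty w_\tau(t)\,\kappa_t\,dt,\qquad w_\tau(t)=t^{-\nu-1}e^{-\tau/t}.
\end{equation}
Its Hilbert space is the Sobolev space of order $s=\nu+d/2$, with the norm
\begin{equation}\label{eq:norm}
\|f\|_\tau^2=\frac{1}{(2\pi)^d\pi^{d/2}\Gamma(s)}\int\Big(\tau+\frac{\|\xi\|^2}{4}\Big)^s|\hat f(\xi)|^2\,d\xi .
\end{equation}
We assume that $\nu$ is not an integer. This includes all the closed-form cases $\nu=1/2,3/2,5/2,\dots$. With $r=\lfloor\nu\rfloor$, the space $\cH$ embeds in the H\"older space $C^{r,\nu-r}$. We denote by $D=\binom{d+r}{r}$ the dimension of the space of polynomials of degree at most $r$.

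For quasi-uniform nodes, the Lagrange functions of Sobolev kernels and the entries of $G$ are known to decay with the distance \cite{HNW,SSO}. DPP samples need not be quasi-uniform, in particular when the data have a dense bulk and a sparse tail. We therefore need a localization result that holds for all finite sets.

\medskip
Section~\ref{sec:main} states the main results and their applications, and Section~\ref{sec:gauss} treats the Gaussian kernel. All proofs are collected in the appendix.

\section{Main results: Regularization by one sample}\label{sec:main}

Let $\Diag(G)$ be the diagonal part of $G$. Define $\Lambda=\Lambda(k)\in[1,\infty]$ as the least constant such that
\begin{equation}\label{eq:Lambda}
G\preceq\Lambda\Diag(G)
\end{equation}
for the inverse Gram matrix $G$ of every finite subset of $\R^d$. This constant is exactly the price of replacing the ridge by one diverse sample.

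\begin{theorem}[Price of implicit regularization]\label{thm:price}
Let $\cC\sim DPP(T/\alpha)$. Then $\E[f_\cC]=f_\alpha$, $\alpha\E\|f_\cC\|_\cH^2=\cJ_\alpha^\star$, and
\begin{equation}\label{eq:loo}
\E[\cL(f_\cC)]=\alpha\,\E\Big[\sum_{i\in\cC}\frac{(G\bm y_\cC)_i^2}{G_{ii}}\Big].
\end{equation}
If $\Lambda<\infty$, it follows that $\E[\cL(f_\cC)]\le\Lambda\cJ^\star_\alpha$ and
\[
\E[\cJ_\alpha(f_\cC)]\le(1+\Lambda)\,\cJ_\alpha^\star .
\]
For the average of $N$ independent interpolants, the factor becomes $1+\Lambda/N$. Conversely, the supremum of $\E[\cJ_\alpha(f_\cC)]/\cJ^\star_\alpha$ over finite datasets, nonzero labels and $\alpha>0$ is equal to $1+\Lambda$.
\end{theorem}

The first two identities are those of \cite{FSS,MDK,DLM,SFS}, and \eqref{eq:loo} follows from a leave-one-out argument like that of \cite{DW}. On a set of $m$ points, \eqref{eq:Lambda} always holds with the constant $m$, which is the factor of the sample size. The main result is that it holds uniformly in $m$ for Mat\'ern kernels.

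\begin{theorem}[One sample suffices]\label{thm:matern}
Let $k$ be a Mat\'ern kernel of non-integer order $\nu$ on $\R^d$, with any bandwidth. There is a constant $c_\nu$, depending only on $\nu$, such that
\[
\Lambda\le(2d)^{c_\nu}\,2^{\binom{d+r}{r}} .
\]
If $\nu>1$ and $d\ge2$, we also have $\Lambda\ge2^{\binom{d+r-2}{r}}$.
\end{theorem}

Thus plain interpolation of about $\deff$ labels solves the KRR problem up to a constant factor, with no assumption on the geometry or the density of the data. The constant is at most polynomial in $d$ for $\nu<1$. It equals $2^{d+O(\log d)}$ for $1<\nu<2$, and $\log_2\Lambda\sim d^r/r!$ as $d\to\infty$ whenever $r\ge1$. If $k\preceq k'\preceq Ak$, then \eqref{eq:Lambda} gives $\Lambda(k')\le A\Lambda(k)$. Hence $\Lambda$ is finite for every kernel whose norm is equivalent to \eqref{eq:norm}.

The upper bound comes from the following statement. For a finite set $E$ and $x\in E$, call $g\in\cH$ a \emph{Lagrange function at $x$} if $g(x)=1$ and $g=0$ on $E\setminus\{x\}$. Let $u_x$ be the one of least norm, so that $\|u_x\|_\cH^2=G_{xx}$.

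\begin{theorem}[Local Lagrange functions]\label{thm:local}
Let $k$ be as in Theorem~\ref{thm:matern} and let $E\subset\R^d$ be any finite set. For each $x\in E$, there are a closed ball $B_x$ centered at $x$, possibly of infinite radius, and a Lagrange function $g_x$ at $x$ supported in $B_x$, such that
\[
\|g_x\|_\cH\le(2d)^{c_\nu}\|u_x\|_\cH\qquad\text{and}\qquad\sum_{x\in E}1_{B_x}\le D2^D+1 .
\]
\end{theorem}

For $\nu<1$, the norm of $u_x$ is governed by the distance from $x$ to its nearest neighbor, and disjoint bumps like those of \cite{RZ} give a constant depending on $d$ and $\nu$. For $\nu>1$ this fails, because $u_x$ can follow a polynomial that nearly vanishes on many other nodes. The proof uses this freedom. Some combination of any $D+1$ Lagrange functions has a zero Taylor polynomial at a given point, and such a combination can be cut off at a bounded cost.

The analogue of \eqref{eq:Lambda} for H\"older norms follows from the finiteness principle in Whitney's extension problem \cite{BS,Fefferman}. The number $2^D$ also arises there from clustering arguments \cite{BM,Shvartsman}, and our lower bound is modeled on Shvartsman's doubling examples (see \cite{BS}). The Sobolev extension theory of \cite{FIL} requires an integrability exponent larger than $d$, so it covers Hilbert spaces only for $d=1$. The proofs below use none of these theorems.

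\subsection{Kernel interpolation}

In the following corollaries, $k$ is as in Theorem~\ref{thm:matern}, so that $\Lambda$ depends only on $d$ and $\nu$. The first one bounds the effect of noise.

\begin{corollary}[Tempered overfitting]\label{cor:tempered}
Let $\rho$ be a probability measure with non-atomic $\mu$, regression function $f^*$ and noise variance $\sigma^2=\cL(f^*)$. Let $\cC\sim DPP(T/\alpha)$. Then
\[
\limsup_{\alpha\to0}\E[\cL(f_\cC)]\le\Lambda\sigma^2 .
\]
If $f^*\in\cH$, then $\E[\cL(f_\cC)]\le\Lambda(\sigma^2+\alpha\|f^*\|_\cH^2)$ for every $\alpha>0$.
\end{corollary}

The input distribution may have long tails or be singular, and the noise may depend on the input. Without noise, we obtain a rate for a fixed number of nodes.

\begin{corollary}[Rate in $L^2$]\label{cor:rate}
Let $\mu$ be a finite measure whose support has at least $m\ge1$ points, let $y=f(x)$ with $f\in\cH$, and let $\cC$ be an $m$-DPP sample. Then
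\[
\E\|f-f_\cC\|_{L^2(\mu)}^2\le\frac{2\Lambda}{m}\Big(\sum_{j>m/2}\lambda_j\Big)\|f\|_\cH^2 .
\]
\end{corollary}

This is smaller by a factor of order $m$ than the bound given by the power function. For the uniform measure on a cube, it is the optimal rate $m^{-2s/d}$. The right-hand side has the form of the worst-case bound in \cite{DKU}, whose nodes come from the solution of the Kadison--Singer problem. Here the bound is in mean square for each $f$.

\subsection{Kernel Ridge Regression}

Consider now a finite dataset. Nystr\"om regression fits all $n$ labels in the space $\cH_\cC={\rm span}\{k(x_i,\cdot):i\in\cC\}$.

\begin{corollary}[Nystr\"om regression]\label{cor:nystrom}
Let $\cC\sim DPP(K/\alpha)$. For every $\gamma>0$,
\[
(K+\gamma\I)^{-1}\preceq\E\big[(L(K,\cC)+\gamma\I)^{-1}\big]\preceq\Big(1+\Lambda\frac{\alpha}{\gamma}\Big)(K+\gamma\I)^{-1}.
\]
Moreover, let $\bm y=\bm z+\bm\epsilon$, where the noise is centered, has covariance $\sigma^2\I$ and is independent of $\cC$. The fitted values $\hat{\bm z}$ of least squares in $\cH_\cC$, with no ridge, satisfy
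\[
\E\|\hat{\bm z}-\bm z\|^2\le\Lambda\,\alpha\bm z^\top(K+\alpha\I)^{-1}\bm z+\sigma^2\deff .
\]
\end{corollary}

The first bound compares the optimal objectives with and without the Nystr\"om approximation. The risk bound of \cite{FSS} has a factor of the same form, with $\deff$ in place of $\Lambda$. Up to the constant $\Lambda$, the second bound is the usual bias--variance bound for full KRR with ridge $\alpha$.

\subsection{Conditioning and greedy swapping}

It was observed in \cite{FSS} that swaps which increase the determinant also tend to increase the least eigenvalue. For Mat\'ern kernels, the least eigenvalue is a ratio of determinants up to a constant.

\begin{corollary}[Diversity and conditioning]\label{cor:swap}
Every nonempty set of landmarks satisfies
\[
\lambda_{\min}(K_{\cC\cC})\le\min_{i\in\cC}\frac{\det K_{\cC\cC}}{\det K_{\cC\setminus i,\cC\setminus i}}\le\Lambda\,\lambda_{\min}(K_{\cC\cC}).
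\]
Suppose that no swap of one landmark for another data point more than doubles $\det K_{\cC\cC}$. Then, for every $\cC'\subseteq[n]$ with $|\cC'|=2|\cC|$,
\[
\tfrac12\lambda_{\min}(K_{\cC'\cC'})\le\max_{j\in[n]}\big(K-L(K,\cC)\big)_{jj}\le2\Lambda\,\lambda_{\min}(K_{\cC\cC}).
\]
\end{corollary}

The first inequality is Schaback's uncertainty relation \cite{Schaback}, and the second is a converse valid on all point sets. The accuracy of sets of maximal determinant is studied for general kernels in \cite{NU}.

\section{Case study: the Gaussian kernel}\label{sec:gauss}

For the Gaussian kernel, one sample does not replace the ridge, even on a uniform distribution.

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let $k$ be a Gaussian kernel on $\R$ and let $\mu$ be a non-atomic probability measure with compact support. Let the labels be independent of the inputs, with mean zero and variance $\sigma^2>0$. Then $\cJ_\alpha^\star=\sigma^2$, whereas for $\cC\sim DPP(T/\alpha)$,
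\[
\sigma^2(\deff-c)\le\E[\cL(f_\cC)]\le\sigma^2(\deff+1).
\]
The constant $c$ depends only on the bandwidth and the support of $\mu$.
\end{theorem}

Since $\deff\to\infty$ as $\alpha\to0$, the Gaussian kernel has $\Lambda=\infty$. By restriction to a line, the same holds in every dimension.

\section{Conclusions}

The implicit regularization of a single DPP sample is measured exactly by the constant in \eqref{eq:Lambda}. This constant is finite for Mat\'ern kernels of non-integer order and infinite for the Gaussian kernel. The probabilistic guarantees hold in expectation for each choice of labels, and not simultaneously for all labels. We have not optimized the polynomial factor in Theorem~\ref{thm:matern}. We also leave open the integer orders, where derivatives of order $\nu$ have no point values and our cutoff argument does not apply.

\appendix
\section{Proofs}

\subsection{The price of implicit regularization}

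\begin{proof}[Proof of Theorem~\ref{thm:price}]
(i) For a kernel with a square-integrable feature map, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\frac1{m!}\int\det(K_{\cC\cC})\,d\rho^{\otimes m}=e_m,
\end{equation}
where $e_m$ is the $m$-th elementary symmetric function of the eigenvalues of its integral operator. Let $u(x,y)=c_1y+c_2k(x_0,x)$. If the inputs of $\cC$ are distinct, then
\[
\det(K_{\cC\cC}+\bm u_\cC\bm u_\cC^\top)=\det(K_{\cC\cC})\,(1+\bm u_\cC^\top G\bm u_\cC).
\]
Otherwise the left-hand side vanishes almost everywhere, because two rows coincide. Applying \eqref{eq:CB} to the kernel $k+u\otimes u$ gives
\[
1+\E[\bm u_\cC^\top G\bm u_\cC]=\frac{\det(\I+(T+u\otimes u)/\alpha)}{\det(\I+T/\alpha)}=1+\langle u,(T+\alpha\I)^{-1}u\rangle .
\]
Since $\|f_\cC\|_\cH^2=\bm y_\cC^\top G\bm y_\cC$, the choice $u=y$ gives $\alpha\E\|f_\cC\|_\cH^2=\cJ_\alpha^\star$. Polarization gives $\E[f_\cC(x_0)]=\langle k(x_0,\cdot),(T+\alpha\I)^{-1}y\rangle=f_\alpha(x_0)$.

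(ii) Add a point $(x_0,y_0)$ to $\cC$. Call the new set $\cC'$ and its inverse Gram matrix $G'$. Block inversion gives $\det K_{\cC\cC}=G'_{00}\det K_{\cC'\cC'}$ and $y_0-f_\cC(x_0)=(G'\bm y_{\cC'})_0/G'_{00}$. Hence
\[
\det(K_{\cC\cC})\,(y_0-f_\cC(x_0))^2=\det(K_{\cC'\cC'})\,\frac{(G'\bm y_{\cC'})_0^2}{G'_{00}} .
\]
When an input is repeated, the left-hand side vanishes almost everywhere and we read the right-hand side as zero. Integrating and symmetrizing over the $m+1$ points, we obtain
\begin{equation}\label{eq:level}
\int\frac{\det K_{\cC\cC}}{m!}\,\cL(f_\cC)\,d\rho^{\otimes m}
=\int\frac{\det K_{\cC'\cC'}}{(m+1)!}\sum_{i\in\cC'}\frac{(G'\bm y_{\cC'})_i^2}{G'_{ii}}\,d\rho^{\otimes(m+1)} .
\end{equation}
Summing with the weights $\alpha^{-m}$ proves \eqref{eq:loo}. By inversion, \eqref{eq:Lambda} is equivalent to
\begin{equation}\label{eq:dual}
G\Diag(G)^{-1}G\preceq\Lambda G .
\end{equation}
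Together with (i), this gives $\E[\cL(f_\cC)]\le\Lambda\cJ_\alpha^\star$ and the bound on the objective. Next,
\begin{equation}\label{eq:pyth}
\cJ_\alpha(f)-\cJ_\alpha^\star=\|f-f_\alpha\|_{L^2(\mu)}^2+\alpha\|f-f_\alpha\|_\cH^2 .
\end{equation}
The expected excess of $f_\cC$ is therefore a variance, and averaging divides it by $N$.

(iii) Fix a dataset and let $\alpha\to0$. Then $\Pr(\cC=[n])\to1$. By (i) and \eqref{eq:loo}, with $G=K^{-1}$,
\[
\frac{\E[\cJ_\alpha(f_\cC)]}{\cJ_\alpha^\star}\longrightarrow1+\frac{\bm y^\top G\Diag(G)^{-1}G\bm y}{\bm y^\top G\bm y}.
\]
The supremum over labels and datasets is $1+\Lambda$, since $\Lambda$ is also the least constant in \eqref{eq:dual}.
\end{proof}

\subsection{Localization}

In this subsection, $A\lesssim B$ means $A\le(2d)^cB$ with $c$ depending only on $\nu$. For kernels, the inequality is in the positive semidefinite order. We use three standard facts \cite{Aronszajn}.
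\begin{itemize}
\item A function $f$ has norm at most $M$ in the space of $k$ if and only if $f\otimes f\preceq M^2k$.
\item Inequalities between positive semidefinite kernels can be multiplied pointwise.
\item A function in the unit ball of $k'+k''$ is a sum of two functions in the unit balls of $k'$ and $k''$.
\end{itemize}
By \eqref{eq:norm}, the norm $\|f\|_\tau$ increases with $\tau$, and
\begin{equation}\label{eq:scale}
\|f(\cdot/a)\|_\tau=a^{-\nu}\|f\|_{a^2\tau}.
\end{equation}
The first lemma collects classical estimates, with their dependence on $d$.

\begin{lemma}\label{lem:facts}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\|fg\|_1\lesssim\|f\|_1\|g\|_1$.
\item[(b)] $\kappa_t\lesssim k_1$ for $1\le t\le3$.
\item[(c)] $(\partial^\beta\otimes\partial^\beta)\kappa_t\lesssim t^{|\beta|}\kappa_{(1+1/d)t}$ for $t>0$ and $|\beta|\le r+1$.
\item[(d)] The bump $\psi(v)=(1-\|v\|^2)_+^s$ satisfies $\|\psi(\cdot/\delta)\|_1\lesssim\delta^{-\nu}$ for $0<\delta\le1$.
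\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\le t/2$ we have $w_1(t-u)\le2^{\nu+1}w_1(t)$, so that $w_1*w_1\le2^{\nu+2}\Gamma(\nu)w_1$. Since $\kappa_t\kappa_u=\kappa_{t+u}$, this gives $k_1^2\lesssim k_1$, and the claim follows.

(b) The Fourier transform of the Gaussian is $\hat\kappa_t(\xi)=(\pi/t)^{d/2}e^{-\|\xi\|^2/4t}$. With $u=(1+\|\xi\|^2/4)/t$, Stirling's lower bound on $\Gamma(s)$ gives
\[
\hat\kappa_t/\hat k_1=t^\nu e^{1/t}\,u^se^{-u}/\Gamma(s)\le t^\nu e^{1/t}\sqrt s .
\]

(c) The ratio of the Fourier transforms is
\[
\xi^{2\beta}\hat\kappa_t/\hat\kappa_{(1+1/d)t}=(1+1/d)^{d/2}\,\xi^{2\beta}e^{-\|\xi\|^2/(4t(d+1))}\le\sqrt e\,|\beta|!\,(4t(d+1))^{|\beta|}.
\]

(d) By \eqref{eq:scale}, it suffices to take $\delta=1$. With $a=d/2+s$ and the Bessel function $J_a$, we have
\[
\hat\psi(\xi)=\pi^{d/2}\Gamma(s+1)(2/\|\xi\|)^aJ_a(\|\xi\|),\qquad\int_0^\infty J_a(u)^2\,\frac{du}u=\frac1{2a}.
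\]
The expression \eqref{eq:norm} with $\tau=0$ is therefore
\[
\|\psi\|_0^2=\frac{2s^2\,\Gamma(s)}{(d+2s)\,\Gamma(d/2)}\lesssim1 .
\]
In particular $\psi\in\cH$, which settles the case $d=1$. For $d\ge2$ we have $s>1$. Consider $X=\|\xi\|^2/4$ under the probability density proportional to $|\hat\psi|^2$. As $\psi$ is supported in the unit ball, Heisenberg's inequality gives $\E X\ge d^2/16$. Hence $\|1+X\|_{L^s}\le(1+16/d^2)\|X\|_{L^s}$, and $\|\psi\|_1^2\le(1+16/d^2)^s\|\psi\|_0^2\lesssim1$.
\end{proof}

\begin{lemma}[Cutoff]\label{lem:cutoff}
Let $\tau>0$, $x\ne z$ and $0<\delta\le1$. Let $F\in\cH$ have all derivatives of order $0,\dots,r$ equal to zero at $z$. There is a function $\theta$ with $\theta(x)=1$, supported in the closed ball of center $x$ and radius $\delta\|x-z\|$, such that $\|\theta F\|_\tau\lesssim\delta^{-\nu}\|F\|_\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:scale}, the statement is invariant under dilations that preserve $\tau\|x-z\|^2$. If this quantity is at least $1$, we may assume $\tau=1$ and $\|x-z\|\ge1$. Then $\theta=\psi((\cdot-x)/\delta)$ works, by Lemma~\ref{lem:facts}(a,d).

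Otherwise, we may assume $z=0$, $\|x\|=1$, $\tau<1$ and $\|F\|_\tau\le1$. Put $\phi_\beta(v)=v^\beta e^{-\|v\|^2}$. It suffices to prove
\begin{equation}\label{eq:window}
\|\phi_0F\|_1\lesssim1 .
\end{equation}
Indeed, $\theta=e\,\phi_0\,\psi((\cdot-x)/\delta)$ then satisfies $\|\theta F\|_\tau\le\|\theta F\|_1\lesssim\delta^{-\nu}$.

Split \eqref{eq:matern} at $t=1$, and write $F=F_0+F_1$ with
\[
F_0\otimes F_0\preceq\int_0^1w_\tau(t)\kappa_t\,dt,\qquad F_1\otimes F_1\preceq\int_1^\infty w_\tau(t)\kappa_t\,dt\preceq e\,k_1 .
\]
The function $F_0$ is smooth. The Taylor polynomials of degree $r$ of $F_0$ and $F_1$ at $0$ are opposite. Taylor's formula for $F_0$ thus gives
\begin{align*}
\phi_0F=\phi_0F_1&-\sum_{|\beta|\le r}\frac{\partial^\beta F_1(0)}{\beta!}\,\phi_\beta\\
&+\sum_{|\beta|=r+1}\frac{r+1}{\beta!}\int_0^1(1-a)^r\,\phi_\beta\,(\partial^\beta F_0)(a\,\cdot)\,da .
\end{align*}
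The number of terms is $\lesssim1$, so it is enough to bound each of them.

The expansion $\kappa_1=\sum_\beta(2^{|\beta|}/\beta!)\,\phi_\beta\otimes\phi_\beta$ shows that $\phi_\beta\otimes\phi_\beta\lesssim\kappa_1$ for $|\beta|\le r+1$. Hence $\|\phi_\beta\|_1\lesssim1$ by Lemma~\ref{lem:facts}(b), and $\|\phi_0F_1\|_1\lesssim1$ by (a).

For $|\beta|\le r$, part (c) and the strict inequality $r<\nu$ give
\[
|\partial^\beta F_1(0)|^2\lesssim\int_1^\infty t^{|\beta|-\nu-1}\,dt\lesssim1 .
\]

For $|\beta|=r+1$ and $0\le a\le1$, let $g=\phi_\beta\,(\partial^\beta F_0)(a\,\cdot)$. Parts (c) and (b) give
\[
g\otimes g\lesssim\int_0^1t^{r-\nu}\,\kappa_{1+a^2(1+1/d)t}\,dt\lesssim k_1 ,
\]
because $r-\nu>-1$. So $\|g\|_1\lesssim1$ uniformly in $a$, and \eqref{eq:window} follows.
\end{proof}

From now on, fix $\delta=1/(2D+3)\le1/5$. A finite set not containing $z$ is called \emph{spread around $z$} if $\|x-x'\|>\delta\|x-z\|$ for all distinct points $x,x'$ of the set.

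\begin{lemma}[Spread subsets]\label{lem:spread}
Let $S\subset\R^d\setminus\{z\}$ be finite, with $|S|>D2^D$. There are a point $z'$ and $D+1$ points of $S$ that are spread around $z'$ and satisfy $\|x-z'\|\le\|x-z\|$.
\end{lemma}

\begin{proof}
(i) We first show that, for $0\le j\le D$, every finite set $A$ with $|A|>2^j$ contains a point $z'$ and $j+1$ points spread around $z'$. The case $j=0$ is clear, and we argue by induction. Let $\Delta$ be the diameter of $A$. Project $A$ orthogonally on the segment joining two of its points at distance $\Delta$.

Suppose that two consecutive projections are more than $\delta\Delta$ apart. This gap splits $A$ into two parts, one of which has more than $2^{j-1}$ points. That part contains a point $z'$ and $j$ points spread around it. Add any point of the other part. Its distance to these points exceeds $\delta\Delta$, while all distances to $z'$ are at most $\Delta$. So the $j+1$ points are spread around $z'$.

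Suppose that there is no such gap. Start from an endpoint $z'$ of the segment, and repeatedly move to the first point whose projection is more than $\delta\Delta$ further. Each move advances by at most $2\delta\Delta$. Since $2(D+1)\delta<1$, we can make $D+1$ moves, and the points reached are spread around $z'$.

(ii) Take a maximal subset $S_0\subseteq S$ that is spread around $z$. If $|S_0|>D$, we are done with $z'=z$. Otherwise, by maximality, each $x\in S$ satisfies $\|x-a\|\le\delta\max(\|x-z\|,\|a-z\|)$ for some $a\in S_0$. This implies $\|x-a\|\le\|a-z\|/4$. Hence, for some $a\in S_0$, more than $2^D$ points of $S$ lie within $\|a-z\|/4$ of $a$. Apply (i) to them. The resulting points satisfy $\|x-z'\|\le\|a-z\|/2\le\|x-z\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For our value of $\delta$, Lemma~\ref{lem:cutoff} gives $\|\theta F\|_\cH\le M_0\|F\|_\cH$, where $1\le M_0\lesssim1$ because $D\le(d+1)^r$. Put $M=(D+1)M_0$.

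For $x\in E$, let $R_x$ be the infimum of the radii $R\in(0,\infty]$ for which some Lagrange function at $x$, of norm at most $M\|u_x\|_\cH$, is supported in the closed ball of center $x$ and radius $R$. Bounded subsets of $\cH$ are equicontinuous, so $R_x>0$. Let $B_x$ be the ball of radius $2R_x$, and choose such a function $g_x$ supported in $B_x$.

Suppose that a point $z$ lies in more than $D2^D+1$ of these balls. Apply Lemma~\ref{lem:spread} to those of their centers that differ from $z$. We obtain $x_0,\dots,x_D\in E$, spread around a point $z'$, with $\|x_j-z'\|\le2R_{x_j}$.

Taylor polynomials of degree at most $r$ form a space of dimension $D$. Hence some nontrivial combination
\[
F=\sum_{j=0}^Da_j\,\frac{u_{x_j}}{\|u_{x_j}\|_\cH}
\]
has a zero Taylor polynomial at $z'$. After relabeling and rescaling, $a_0=1$ and $|a_j|\le1$ for all $j$. Then $\|F\|_\cH\le D+1$.

Let $\theta$ be given by Lemma~\ref{lem:cutoff} for the points $x_0$ and $z'$, and put $g=\|u_{x_0}\|_\cH\,\theta F$. We have $g(x_0)=1$. The factor $\theta$ vanishes at $x_1,\dots,x_D$, because the points are spread around $z'$. The factor $F$ vanishes at all the remaining points of $E$. Thus $g$ is a Lagrange function at $x_0$, of norm at most $M\|u_{x_0}\|_\cH$. It is supported in a ball of radius $\delta\|x_0-z'\|<R_{x_0}$, which contradicts the definition of $R_{x_0}$.
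\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:matern}]
Write $s=\lfloor s\rfloor+\vartheta$. The polynomial $(\tau+\|\xi\|^2/4)^{\lfloor s\rfloor}$ is a nonnegative combination of monomials $\xi^{2\beta}$. If $\vartheta>0$, the formula $u^\vartheta=c\int_0^\infty(1-e^{-tu})t^{-1-\vartheta}dt$ gives
\begin{align*}
\Big(\tau+\frac{\|\xi\|^2}4\Big)^\vartheta&=\tau^\vartheta+c\int_0^\infty e^{-t\tau}\big(1-e^{-t\|\xi\|^2/4}\big)t^{-1-\vartheta}dt\\
&=\tau^\vartheta+\int|e^{i\xi\cdot\zeta}-1|^2\,W(\zeta)\,d\zeta,
\end{align*}
where $W\ge0$ is a mixture of Gaussian densities. By Plancherel's theorem, $\|f\|_\cH^2$ is a nonnegative combination of the integrals
\[
\int|\partial^\beta f(v)|^2dv\quad\text{and}\quad\iint|\partial^\beta f(v+\zeta)-\partial^\beta f(v)|^2\,W(\zeta)\,dv\,d\zeta .
\]
Take $f=\sum_{x\in E}y_xg_x$, with $g_x$ from Theorem~\ref{thm:local}. At almost every point, each integrand is the square of a sum with at most $2(D2^D+1)$ nonzero terms. Since $f$ interpolates $\bm y$, the Cauchy--Schwarz inequality gives
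\[
\bm y^\top G\bm y\le\|f\|_\cH^2\le2(D2^D+1)\sum_{x\in E}y_x^2\|g_x\|_\cH^2\lesssim2^D\sum_{x\in E}y_x^2G_{xx}. \qedhere
\]
\end{proof}

\subsection{Dependence on the dimension}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:matern}]
By dilation, we take $\tau=1$. Put $h=\nu-r$ and $q=\binom{d+r-2}{r}$. Constants in this proof may depend on $d$ and $\nu$, but not on the small parameter $\epsilon$.

(i) \emph{The configuration.} The number $q$ is the dimension of the space of homogeneous polynomials of degree $r$ in the last $d-1$ coordinates. Let $v(t)=(0,e^{a_2t},\dots,e^{a_dt})$ with $a_j=(r+1)^j$. Along this curve, the $q$ monomials become distinct exponentials. By the Vandermonde determinant, there are such polynomials $U_0,\dots,U_{q-1}$ with
\[
r!\,U_i(v(t))=t^i+O(t^q)\quad\text{as }t\to0 .
\]
Let $R_l=\epsilon^{(q+1-l)/h}$ for $1\le l\le q+1$. For $\omega\in\{0,1\}^q$, put
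\[
|\omega|=\sum_l\omega_l,\qquad p_\omega=\Big(\sum_l\omega_lR_l,0,\dots,0\Big),\qquad v_\omega=v(\epsilon|\omega|).
\]
A \emph{block of level $l$} is a set of $2^l$ indices obtained by fixing $\omega_{l+1},\dots,\omega_q$. For small $\epsilon$ and $l\ge1$, its points $p_\omega$ have diameter at most $2R_l$, and lie at distance at least $R_{l+1}/2$ from all the other points.

Define a $2^q\times2^q$ matrix $H$ by
\[
\bm y^\top H\bm y=\min\big\{\|f\|_\cH^2:\ \partial_{v_\omega}^if(p_\omega)=0\text{ for }i<r,\ \ \partial_{v_\omega}^rf(p_\omega)=y_\omega,\text{ for all }\omega\big\}.
\]
We claim that $H\preceq\Lambda\Diag(H)$. Replace the directional derivatives by forward difference quotients of step $\eta$. The constraints then prescribe the value $0$ at $p_\omega+j\eta v_\omega$ for $0\le j<r$, and the value $\eta^ry_\omega$ for $j=r$. The resulting matrix is $\eta^{2r}$ times a principal submatrix of an inverse Gram matrix, so it satisfies \eqref{eq:Lambda}. Since $\cH$ embeds in $C^{r,h}$, the difference quotients converge in the dual norm as $\eta\to0$. Their limits are linearly independent, so their inverse Gram matrices converge too. This proves the claim.

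(ii) \emph{One direction is expensive.} Let $f$ satisfy the constraints for $\bm y$, with $\|f\|_\cH\le1$, and put $\varphi_p(t)=\partial^r_{v(t)}f(p)$. This is a combination of $q$ fixed exponentials, whose coefficients are bounded and $h$-H\"older in $p$. Let $p_\omega^l$ be the point obtained from $p_\omega$ by setting $\omega_1,\dots,\omega_l$ to zero. Then
\[
y_\omega=\varphi_0(\epsilon|\omega|)+\sum_{l=0}^{q-1}\big(\varphi_{p^l_\omega}-\varphi_{p^{l+1}_\omega}\big)(\epsilon|\omega|).
\]
The function in the $l$-th term does not depend on $\omega_1,\dots,\omega_l$, and its coefficients are $O(R_{l+1}^h)=O(\epsilon^{q-l})$. Summing over these $l$ bits with the signs $(-1)^{|\omega|}$ takes an $l$-th difference of step $\epsilon$, which gains a factor $O(\epsilon^l)$. In the same way, the term $\varphi_0$ gives a $q$-th difference. Hence $\sum_\omega(-1)^{|\omega|}y_\omega=O(\epsilon^q)$. Applied to a multiple of a coordinate vector, this gives $\Tr H\ge c\,\epsilon^{-2q}$ with $c>0$.

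(iii) \emph{The other directions are cheap.} Let $B$ be a block of level $l\ge1$, let $p$ be one of its points, and let $0\le i<l$. Fix a smooth function $\chi$, equal to $1$ near $0$ and supported in the ball of radius $1/4$. Put
\[
f=\epsilon^{-i}\,U_i\;\chi\Big(\frac{\cdot-p}{R_{l+1}}\Big)=\epsilon^{-i}R_{l+1}^r\,(U_i\chi)\Big(\frac{\cdot-p}{R_{l+1}}\Big).
\]
By \eqref{eq:scale}, $\|f\|_\cH=O(\epsilon^{-i}R_{l+1}^{-h})=O(\epsilon^{1-q})$. For small $\epsilon$, this function satisfies the constraints with $y_\omega=1_B(\omega)|\omega|^i+O(\epsilon)$. For this vector, $\bm y^\top H\bm y/\Tr H=O(\epsilon^2)$.

(iv) \emph{The limit.} Let $H_0$ be a limit point of $H/\Tr H$ as $\epsilon\to0$. It is positive semidefinite with trace one. By (iii), its range is orthogonal to all the vectors $1_B(\omega)|\omega|^i$, where $i$ is smaller than the level of $B$.

A vector with this property is a multiple of $(-1)^{|\omega|}$ on every block, by induction on the level. This is trivial at level $0$. Suppose that the vector equals $a(-1)^{|\omega|}$ and $b(-1)^{|\omega|}$ on the two halves of a block $B$ of level $l$. Its inner product with $1_B(\omega)|\omega|^{l-1}$ is then $\pm(l-1)!\,(a-b)$, so $a=b$.

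Therefore $H_0$ has rank one, with eigenvalue $1$ and $\Diag(H_0)=2^{-q}\I$. The inequality $H_0\preceq\Lambda\Diag(H_0)$ gives $\Lambda\ge2^q$.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:tempered}]
We have $\cJ_\alpha^\star=\sigma^2+\min_f\big(\|f-f^*\|_{L^2(\mu)}^2+\alpha\|f\|_\cH^2\big)$. The minimum tends to $0$ with $\alpha$, because $\cH$ contains $C_c^\infty(\R^d)$, which is dense in $L^2(\mu)$. It is at most $\alpha\|f^*\|_\cH^2$ if $f^*\in\cH$. Both claims follow from Theorem~\ref{thm:price}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \eqref{eq:dual}, the sum in \eqref{eq:level} is at most $\Lambda\|f_{\cC'}\|_\cH^2\le\Lambda\|f\|_\cH^2$. By \eqref{eq:CB}, the expected error is thus at most $\Lambda\|f\|_\cH^2\,e_{m+1}/e_m$. Every set of $m+1$ positive integers has at least $m/2$ elements larger than $m/2$. Hence $(m/2)\,e_{m+1}\le e_m\sum_{j>m/2}\lambda_j$.
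\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nystrom}]
Write $L=L(K,\cC)$. The lower bound follows from $L\preceq K$. For the upper bound, note that the minimum of $\cJ_\gamma$ over $\cH_\cC$ is $\gamma\bm y^\top(L+\gamma\I)^{-1}\bm y$. Let $\bm c=(K+\gamma\I)^{-1}\bm y$, so that $f_\gamma=\sum_ic_ik(x_i,\cdot)$ and $\cJ^\star_\gamma=\gamma^2\|\bm c\|^2+\gamma\|f_\gamma\|_\cH^2$.

Let $g\in\cH_\cC$ interpolate $f_\gamma$ on $\cC$. Theorem~\ref{thm:price}, applied to the labels $K\bm c$, gives
\[
\E\sum_i(f_\gamma-g)(x_i)^2\le\Lambda\alpha\|f_\gamma\|_\cH^2
\]
and
\[
\E\|f_\gamma-g\|_\cH^2=\bm c^\top\big(K-K(K+\alpha\I)^{-1}K\big)\bm c\le\alpha\|\bm c\|^2 .
\]
By \eqref{eq:pyth} for the ridge $\gamma$, and since $\Lambda\ge1$, we get $\E[\cJ_\gamma(g)]\le(1+\Lambda\alpha/\gamma)\cJ_\gamma^\star$. This holds for every $\bm y$, which proves the upper bound.

For the last claim, $\hat{\bm z}$ is the orthogonal projection of $\bm y$ on the range $V$ of $K_\cC$. Hence $\E\|\hat{\bm z}-\bm z\|^2=\E[{\rm dist}(\bm z,V)^2]+\sigma^2\E|\cC|$. The squared distance is at most the loss of the interpolant of the labels $\bm z$, which is bounded in Theorem~\ref{thm:price}.
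\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:swap}]
The ratio of determinants is $1/G_{ii}$, and $\max_iG_{ii}\le\lambda_{\max}(G)\le\Lambda\max_iG_{ii}$. This proves the first statement.

Swapping $i\in\cC$ for $j\notin\cC$ multiplies the determinant by $G_{ii}\,(K-L(K,\cC\setminus i))_{jj}$. Hence $(K-L(K,\cC))_{jj}\le2/G_{ii}$ for all $i\in\cC$ and $j\in[n]$, which gives the upper bound in the second statement.

Finally, the submatrix of $L(K,\cC)$ indexed by $\cC'$ has a null space of dimension at least $|\cC|$. Taking the trace of $K_{\cC'\cC'}$ on this null space gives
\[
|\cC|\,\lambda_{\min}(K_{\cC'\cC'})\le\sum_{j\in\cC'}(K-L(K,\cC))_{jj},
\]
which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The regression function is zero, so $\cJ_\alpha^\star=\sigma^2$. Put $\pi_{ij}=G_{ij}^2/(G_{ii}G_{jj})\le1$. Averaging \eqref{eq:loo} over the labels gives
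\[
\E[\cL(f_\cC)]=\sigma^2\alpha\,\E\Big[\sum_{j\in\cC}G_{jj}\sum_{i\in\cC}\pi_{ij}\Big].
\]
Since $G_{jj}\det K_{\cC\cC}=\det K_{\cC\setminus j,\cC\setminus j}$ and $\mu$ is a non-atomic probability measure, \eqref{eq:dpp} yields $\alpha\E[\Tr G]=1$ and $\alpha\E[|\cC|\Tr G]=\deff+1$. It is therefore enough to prove that $1-\pi_{ij}\le c/m$ for every set of $m$ nodes in the support of $\mu$. We may assume that $i\ne j$ and that $m$ is large.

The numbers $\pi_{ij}$ do not change under diagonal rescaling of the Gram matrix. After a dilation, we may thus use the kernel $e^{xx'}$ with nodes in $[-b,b]$. Its functions are entire, and satisfy
\[
\|g\|^2=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-|z|^2}dA(z),\qquad|g(z)|\le e^{|z|^2/2}\|g\| .
\]
Let $g(z)=u_{x_i}(z)/(z-x_j)$. The function $(x_i-x_j)g$ is a Lagrange function at $x_i$ for the set with $x_j$ removed. The least squared norm of such a function is $G_{ii}(1-\pi_{ij})$. Hence
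\[
1-\pi_{ij}\le4b^2\,\|g\|^2/\|u_{x_i}\|^2 .
\]
Put $R=\sqrt m/4\ge2b$. Divide $g$ by the linear factors of its $m-2$ zeros at the other nodes, and apply the maximum principle on the disc of radius $4R$. For $|z|\le R$ and large $m$, this gives
\[
|g(z)|\le\Big(\frac{R+b}{4R-b}\Big)^{m-2}e^{8R^2}\|g\|\le2^{2-m}e^{m/2}\|g\|\le\tfrac12\|g\| .
\]
So at least three quarters of $\|g\|^2$ comes from $|z|>R$, where $|z-x_j|\ge R/2$. It follows that $\|u_{x_i}\|^2\ge\frac3{16}R^2\|g\|^2$, and $1-\pi_{ij}\le c/m$.
\end{proof}

\end{document}
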